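# How Fast Can Predictions Be Used? Time Bounds for Dependence-Aware Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler can learn from runtime histories by fitting a joint runtime distribution and solving a Bellman equation. Recent guarantees for this approach count histories but not computation, and they leave open whether faster algorithms can match them. We answer this question for a fixed number $n$ of tasks, up to constant factors in the exponents. The deciding parameter is the *reach* $\kappa$ of the statistical dependence graph: the largest number of tasks reachable from one task, including itself. If total runtime has second moment at most $M$, *Hyperbolic Joint Fitting* attains expected excess cost $\varepsilon$ in time $\tilde O(M^{n+1}\varepsilon^{-\kappa-2})$. Under the randomized Exponential Time Hypothesis, both exponents have the right order on explicit three-processor workflow graphs. Time $M^{\Omega(n)}$ is necessary for excess cost one, even when runtimes are independent and their distributions are known. For every statistical graph of sufficiently large reach, time $\varepsilon^{-\Omega(\kappa)}$ is necessary at $M=n^2+1$. In particular, for Markov-chain runtimes, $h$ histories suffice for excess cost $O(h^{-1/5})$, but under the same hypothesis a learner running in time $O(h^\beta)$ can guarantee $O(h^{-\alpha})$ only for $\alpha=O(\beta/n)$. For independent runtimes and fixed $M$, the known $O(\sqrt{\log h/h})$ guarantee is attainable in linear time.

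## 1 Introduction

Anonymous (2027) study how to schedule workflows whose task runtimes are unknown and dependent. Their scheduler fits a distribution to $h$ histories and plans optimally for it. With $n\ge3$ tasks and a bounded second moment, its expected excess cost is $O(h^{-1/n})$, and this exponent is optimal under arbitrary dependence. Structure gives much better rates. If each runtime has at most $r$ parents in a supplied statistical graph, the rate is $O(h^{-1/(r+4)})$. Under independence it is $O(\sqrt{\log h/h})$.

These better rates hide a computational cost. The planner has a state for every vector of task ages, so the structured guarantee uses about $h^{n/(r+4)}$ states. The authors close by asking whether faster algorithms can obtain comparable guarantees.

To see why ages may have to be considered jointly, take two long tasks that cannot run together, and ignore switching costs. Task 1 has a small chance of finishing at age 2. Task 2 has a small chance of finishing at age 3, and both offer the same chance per tick invested. An urgent task will interrupt them at time 3 or at time 5. Running task 2 for three ticks and then task 1 for two wastes no work in either case. The opposite order wastes a tick if the interruption comes at time 3. With more possible finishing ages and interruption times, a few tasks can encode a large packing problem. This leads to our question:

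*For which dependence structures can runtime histories be turned into a good schedule quickly?*

**Our contributions.** For fixed model parameters and a bounded second moment, we give a linear-time learner with excess cost $\tilde O(h^{-1/(\kappa+2)})$, where $\kappa$ is the reach of the statistical graph (Theorem 2). A variant retains the $O(\sqrt{\log h/h})$ rate under independence (Theorem 3).

Our main results are lower bounds under the randomized Exponential Time Hypothesis (ETH). For known independent runtimes, on three processors with one precedence edge, excess cost one requires time $M^{\Omega(n)}$ (Theorem 6). For every statistical graph of sufficiently large reach, some three-processor workflow graph requires time $\varepsilon^{-\Omega(\kappa)}$ at a fixed second moment (Theorem 7). Thus bounded indegree keeps the number of histories small, but it does not keep planning fast (Corollary 8). Table 1 shows three cases.

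Table 1: Excess cost for fixed $n\ge8$, model parameters, and $M\ge n^2+1$. The impossibility statement is for a worst-case workflow graph and assumes the randomized Strong ETH (SETH).

| Statistical graph | $r$ | $\kappa$ | Anonymous (2027), computation not counted | This paper, time $O(h)$ |
|---|---|---|---|---|
| No edges | $0$ | $1$ | $O(\sqrt{\log h/h})$ | $O(\sqrt{\log h/h})$ |
| All tasks point to one | $n-1$ | $2$ | $O(h^{-1/n})$ | $\tilde O(h^{-1/4})$ |
| Directed path | $1$ | $n$ | $O(h^{-1/5})$ | $\tilde O(h^{-1/(n+2)})$; no exponent above $18/(n-7)$ |

## 2 Related work

On one machine with independent runtimes, free preemption, and no arrivals, an index rule minimizes expected total completion time (Sevcik, 1974). Hardness is known for richer stochastic models, including a PSPACE-hard scheduling problem (Papadimitriou, 1985) and #P-hard project networks (Hagstrom, 1988). Moseley et al. (2026) prove #P-hardness for nonpreemptive parallel machines with independent two-point runtimes. These reductions let the number of tasks grow. They do not determine the running-time exponent when $n$ is fixed, where deterministic nonpreemptive instances can be solved by trying all orders. To our knowledge, Theorem 6 is the first lower bound for independent runtimes whose exponent grows with a fixed number of tasks.

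For deterministic scheduling with many jobs, Bringmann et al. (2026) prove tight lower bounds whose exponent is the number of machines. Closest to our construction, van Bevern et al. (2016), building on Bodlaender & Fellows (1995), prove W[2]-hardness for interleaving a few long chains of jobs into prescribed slots. Our Lemma 4 adapts their idea of storing a choice as an offset in a chain. It also uses the variable grouping of Pătraşcu & Williams (2010). Penalizing interrupted work among jobs of equal priority goes back to Labetoulle et al. (1984), and accounting by pairwise delays is standard (Motwani et al., 1994). Our new step replaces each long chain by one stochastic task and all the slots by one random timer, and then controls every adaptive policy.

The upper bounds combine the plug-in analysis of Anonymous (2027) with hyperbolic crosses, familiar from sparse grids (Bungartz & Griebel, 2004). Reach enters through the inequality of Finner (1992), which is a standard tool for read-$k$ families (Gavinsky et al., 2015).

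## 3 Scheduling model and policy construction

### 3.1 Problem definition

We use the model of Anonymous (2027). There are $n$ tasks, partitioned into $w$ workflows, and $K$ processors. An acyclic precedence relation constrains the tasks, and each task needs a fixed number of processors. A preemptible task can be saved, which releases its processors, and resumed later. Startup, saving, and resuming have known integer durations. These operations occupy processors without executing the task. Waiting is allowed. We call all these data the *workflow graph*.

Time advances in ticks. Task $i$ has a positive integer runtime $x_i$, and its age $a_i$ counts the ticks it has executed. The only feedback is whether an executing task completes. The cost $C_\pi(\boldsymbol x)$ of policy $\pi$ is the sum of workflow completion times. The vector $\boldsymbol x$ has distribution $P$, and $C_{\min}$ is the least expected cost of a policy that knows $P$. A learner sees $h$ independent draws from $P$, called histories. Its excess cost is
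$$\Delta C=\mathbb EC_\pi-C_{\min},$$
averaged over histories, coins, and a fresh runtime vector. Write $X=\sum_ix_i$.

**Definition 1 (Reach).** A *statistical graph* $\Gamma$ is a directed acyclic graph on the tasks, unrelated to precedence. Its *reach* $\kappa$ is the largest number of tasks reachable from a single task, including that task. The class $\mathcal P(\Gamma,M)$ contains the distributions $P(\boldsymbol x)=\prod_if_i(x_i\mid\text{runtimes of the parents of }i)$ with $\mathbb E_PX^2\le M$.

A scheduler *runs in time $\tau$* if its training takes at most $\tau$ steps and its decision at each tick takes at most $\tau$ steps. Reading a recorded runtime, or an arithmetic operation on words of logarithmic length, takes one step. Constants in $O(\cdot)$ may depend on the workflow graph, including $n$. The notation $\tilde O(\cdot)$ also hides logarithmic factors whose degree depends on $n$.

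Let $\gamma_j$ be the infimum of the numbers $c$ such that $j$-SAT on $\nu$ variables has a bounded-error algorithm running in time $O(2^{c\nu})$. Put
$$\gamma=\sup_j\gamma_j .$$
Randomized ETH implies $\gamma>0$, and randomized SETH states that $\gamma=1$ (see Impagliazzo & Paturi, 2001).

### 3.2 Scheduling on a hyperbolic cross

For an integer $B\ge1$, define
$$\mathcal X_B=\Big\{\boldsymbol x\in\mathbb Z_{\ge1}^n:\prod_ix_i\le B\Big\}.$$
Summing $B/(x_1\cdots x_{n-1})$ over $x_1,\dots,x_{n-1}\le B$ gives $|\mathcal X_B|\le B(1+\ln B)^{n-1}$.

*Hyperbolic Joint Fitting* (HJF) lets $Q(\boldsymbol x)$ be the fraction of histories equal to $\boldsymbol x$ for $\boldsymbol x\in\mathcal X_B$, and zero elsewhere. Its *independent variant* restricts the product of the empirical marginals to $\mathcal X_B$. Neither method renormalizes. Both choose a policy minimizing $Q(C_\pi)=\sum_{\boldsymbol x}Q(\boldsymbol x)C_\pi(\boldsymbol x)$.

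Call a deterministic policy *$g$-busy* if, on every runtime vector, any $g$ consecutive ticks before the end include a tick in which some task executes. Such a policy satisfies $0\le C_\pi\le wgX$. Anonymous (2027, Lemma 8 and Proposition 9) show that whenever $\mathbb E_PX<\infty$, a $g$-busy policy attains $C_{\min}$, with $g$ depending only on the workflow graph.

**Lemma 1 (Planning).** *For either fitting method, a $g$-busy policy minimizing $Q(C_\pi)$ over all policies can be computed in time $O(h+|\mathcal X_B|)$. Here $g$ depends only on the workflow graph.*

Appendix A.1 gives the proof. Fix $g$ large enough for both statements. Comparing the fitted policy $\pi$ with a $P$-optimal one, as in Proposition 3 of Anonymous (2027), gives
$$\mathbb E_PC_\pi-C_{\min}\le2\sup_{\pi'\ g\text{-busy}}\big|\mathbb E_PC_{\pi'}-Q(C_{\pi'})\big|.\tag{1}$$

## 4 Theoretical Guarantees and Proofs

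We first show that small reach permits fast learning. We then construct instances on which planning must be slow.

### 4.1 Finite-history guarantees in linear time

**Theorem 2 (Bounded reach).** *For every workflow graph and every $P\in\mathcal P(\Gamma,M)$, HJF satisfies*
$$\Delta C\le2wg\Big[\sqrt{M|\mathcal X_B|/h}+M^{(n+\kappa)/(2\kappa)}B^{-1/\kappa}\Big].\tag{2}$$
*At fixed $M$, the choice $B=\lceil h^{\kappa/(\kappa+2)}\rceil$ gives time $O(h)$ and $\Delta C=\tilde O(h^{-1/(\kappa+2)})$. For any $M$ and $\varepsilon\in(0,1]$, suitable $B$ and $h$ give $\Delta C\le\varepsilon$ in time $\tilde O(M^{n+1}\varepsilon^{-\kappa-2})$.*

*Proof.* By (1), $\Delta C\le2wg\,\mathbb E\sum_{\boldsymbol x}X|P(\boldsymbol x)-Q(\boldsymbol x)|$. On $\mathcal X_B$ we have $\mathbb E|P(\boldsymbol x)-Q(\boldsymbol x)|\le\sqrt{P(\boldsymbol x)/h}$. Cauchy–Schwarz bounds this part of the sum by $\sqrt{M|\mathcal X_B|/h}$.

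For the remaining part we use the following inequality of Finner (1992). If $\phi_1,\dots,\phi_n\ge0$ are functions of independent variables, and each variable is an argument of at most $\kappa$ of them, then $\mathbb E\prod_i\phi_i\le\prod_i(\mathbb E\phi_i^\kappa)^{1/\kappa}$.

Generate $\boldsymbol x$ along $\Gamma$ using one independent uniform variable per task. Each variable affects only the tasks reachable from its own task. Taking $\phi_i=x_i^{2/\kappa}$ gives $\mathbb E\prod_ix_i^{2/\kappa}\le M^{n/\kappa}$. Markov's inequality and Cauchy–Schwarz now give
$$\mathbb E_P\big[X\mathbb 1_{\{\boldsymbol x\notin\mathcal X_B\}}\big]\le\sqrt{M\cdot M^{n/\kappa}B^{-2/\kappa}}.\tag{3}$$
This proves (2), and Lemma 1 gives the running times. For the last claim, take $B=\Theta(M^{(n+\kappa)/2}\varepsilon^{-\kappa})$ and $h=\Theta(M|\mathcal X_B|\varepsilon^{-2})$. □

**Theorem 3 (Independent runtimes).** *Suppose runtimes are independent, $\mathbb E_PX^2\le M$, and $h\ge2$. The independent variant satisfies*
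$$\Delta C=O\big(M\sqrt{\log h/h}+M^{(n+1)/2}/B\big).$$
*At fixed $M$, the choice $B=\lceil\sqrt h\rceil$ gives time $O(h)$ and $\Delta C=O(\sqrt{\log h/h})$.*

*Proof.* Let $f_i$ and $q_i$ be the true and empirical marginals, and let $Q'=\prod_iq_i$. Independence gives $\mathbb EQ'(\boldsymbol x)=P(\boldsymbol x)$. By (3) with $\kappa=1$, replacing $Q$ by $Q'$ changes the expected supremum in (1) by at most $wgM^{(n+1)/2}/B$.

To compare $Q'$ with $P$, we follow Appendix B.4 of Anonymous (2027). Fix a $g$-busy policy, a task $i$, and the other runtimes. Charge the cost of each tick to the first execution tick at or after it. Let $c(a)\in[0,wg]$ be the charge to the tick in which $i$ executes at age $a$. This charge is the same for all $x_i>a$. The cost equals $\sum_{a<x_i}c(a)$ plus a remainder in $[0,wg\sum_{l\ne i}x_l]$. Replacing $f_i$ by $q_i$ therefore changes the expected cost by at most
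$$wg\Big[\sum_{a\ge0}\big|f_i(x_i>a)-q_i(x_i>a)\big|+\|f_i-q_i\|_1\sum_{l\ne i}x_l\Big].$$
This bound does not depend on the policy.

Since $\sum_a(a+1)f_i(x_i>a)\le M$, Cauchy–Schwarz bounds the expectation of the first sum by
$$\sum_{a<h}\sqrt{f_i(x_i>a)/h}+2\sum_{a\ge h}f_i(x_i>a)\le\sqrt{M(1+\ln h)/h}+2M/h.$$
Similarly, $\mathbb E\|f_i-q_i\|_1\le\sum_x\sqrt{f_i(x)/h}\le\sqrt{2M/h}$.

Replace the marginals one at a time. At step $i$, the mean of $\sum_{l\ne i}x_l$ is independent of $q_i$ and has expectation at most $\sqrt M$. Summing over $i$ and applying (1) completes the proof. □

### 4.2 From checkpoints to scheduling cost

**Definition 2 (Checkpoint instance).** An instance consists of finite sets $S_1,\dots,S_m\subset\mathbb Z_{\ge0}$ and integer checkpoints $0<b_1<\dots<b_J$. Each set contains zero and a positive element. The instance has *size* $Z$ if $m$, $b_J$, and $\sum_i\max S_i$ are at most $Z$. A *solution* is a coordinatewise nondecreasing sequence $\boldsymbol v^1,\dots,\boldsymbol v^J\in\prod_iS_i$ with $\sum_iv_i^j=b_j$ for every $j$.

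**Lemma 4 (Encoding a formula).** *Fix $m\ge2$. A CNF formula with $\nu$ variables and $d$ clauses can be converted into a checkpoint instance with $m$ sets and size $Z=O(d\,2^{\nu/(m-1)})$. The instance has a solution exactly when the formula is satisfiable. The conversion takes time $Z\cdot\mathrm{poly}(\nu,d)$.*

Appendix A.2 gives the proof. We now encode a checkpoint instance entirely in the runtime distribution of a fixed workflow graph.

**The workflow graph.** The graph $G(m,n_0)$ has three processors and $n=m+2+n_0$ tasks.

- The *main tasks* $1,\dots,m$ are preemptible and need two processors each. Each is its own workflow.
- One further workflow is a chain of nonpreemptible tasks. It consists of a one-processor *timer* $R$, a two-processor *urgent task* $U$, and then $n_0$ one-processor *tail tasks*.

Startup takes no time. Saving and resuming take one tick each. No two of the tasks $1,\dots,m,U$ can execute together. When $n_0=0$, the graph therefore behaves like a single machine with one job that arrives at a random time.

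**The distribution.** Given an instance of size $Z$, set
$$\Lambda=100Z^3,\qquad L=\Lambda Z,\qquad T=2L^2,\qquad H=2TZ,\qquad L_i=\Lambda\max S_i.$$
The product distribution $P_0$ has the following marginals.

- The timer's runtime is uniform on $\{\Lambda b_1,\dots,\Lambda b_J\}$.
- The urgent task takes $T$ ticks, and each tail task takes one.
- For consecutive elements $y'<y$ of $\Lambda S_i$, main task $i$ has runtime $y$ with probability $(y-y')/(2T)$. In these cases it is *short*. Otherwise it is *long*, with runtime $L_i+H$.

Each task has at most $Z+1$ possible runtimes, and $X\le nH=O(Z^9)$. Let $\lfloor a\rfloor_i$ be the largest element of $\Lambda S_i$ that is at most $a$. Then
$$\Pr(i\text{ is short and }x_i\le a)=\frac{\lfloor a\rfloor_i}{2T}.\tag{4}$$

A main task that finishes before $U$ starts avoids a delay of $T$. By (4), bringing task $i$ to age $a$ before $U$ starts saves $\lfloor a\rfloor_i/2$ in expectation. Each tick of work thus earns $1/2$, except for ticks beyond the last point of $\Lambda S_i$ reached. Postponing $U$ costs one per tick. A good policy should therefore have every age in $\Lambda S_i$ at every time when the timer might finish.

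To make this precise, run a deterministic policy for $\Lambda b_J$ ticks with all main tasks long and $x_R=\Lambda b_J$. Let $v_i^j$ be the age of task $i$ after tick $\Lambda b_j$, divided by $\Lambda$ and rounded to the nearest integer. Call $(\boldsymbol v^1,\dots,\boldsymbol v^J)$ the policy's *transcript*.

**Proposition 5 (Good policies reveal solutions).** *There is a number $C_0$, determined by $P_0$, with the following properties.*

*(a) If the instance has a solution, some policy has $\mathbb E_{P_0}C\le C_0+6Z^2$. Its first tick executes the timer and one main task.*

*(b) Every deterministic policy has $\mathbb E_{P_0}C\ge C_0-1$. If its transcript is not a solution, then $\mathbb E_{P_0}C\ge C_0-1+25Z^2$.*

Appendix A.3 gives the proof. A scheduler becomes a deterministic policy once its histories and coins are fixed. If its transcript fails with probability $p$, part (b) bounds its expected cost below by $C_0-1+25Z^2p$. Since $6Z^2+2\le8Z^2$, we obtain
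$$\mathbb E_{P_0}C\le C_0+6Z^2+1\quad\Longrightarrow\quad\Pr(\text{the transcript is a solution})\ge\tfrac{17}{25}.\tag{5}$$

### 4.3 Matching worst-case exponents

**Theorem 6 (Known independent runtimes).** *Fix $n\ge4$ and the graph $G(n-2,0)$, which has three processors and one precedence edge. Suppose a randomized scheduler, given the marginals, attains $\Delta C\le1$ in time $O(M^\theta D^\eta)$ on every product distribution with $\mathbb EX^2\le M$ and at most $D$ values per task. Here $\theta,\eta\ge0$. Then*
$$18\theta+\eta\ge\gamma(n-3)-4.$$

*Proof.* Take a $j$-SAT formula on $\nu$ variables. We may assume it has $O(\nu^j)$ clauses. Apply Lemma 4 with $m=n-2$, so that $Z\le2^{\nu/(n-3)}\mathrm{poly}(\nu)$. Build $P_0$, with $M=(nH)^2=O(Z^{18})$ and $D=Z+1$.

Train the scheduler, compute its transcript, and accept if the transcript is a solution. An unsatisfiable formula is never accepted. For a satisfiable formula, Proposition 5(a) gives $C_{\min}\le C_0+6Z^2$. By (5), it is accepted with probability at least $17/25$. Any histories that the scheduler requests can be sampled with polynomial overhead in $\nu$ and negligible failure probability.

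The transcript needs at most $L=O(Z^4)$ ticks. The total time is therefore $Z^{4+18\theta+\eta}\mathrm{poly}(\nu)$. Hence $\gamma_j\le(4+18\theta+\eta)/(n-3)$ for every $j$. □

Under randomized ETH, the exponent of $M$ in Theorem 2 therefore has the right order. Under randomized SETH, a scheduler whose time is $O(M^{o(1)}D^\eta)$ needs $\eta\ge n-7$. Up to an additive constant in the exponent, this is the cost of enumerating all combinations of possible runtimes.

The distribution $P_0$ has a large second moment. Under independence this is unavoidable, by Theorem 3. A small amount of dependence lets us place $P_0$ inside one rare event and keep the second moment fixed.

**Theorem 7 (Every statistical graph).** *Let $\Gamma$ have $n$ tasks and reach $\kappa\ge4$. There is a three-processor workflow graph on these tasks, independent of $\varepsilon$, with the following property. Suppose a randomized scheduler with access to histories attains $\Delta C\le\varepsilon$ in time $O(\varepsilon^{-\theta})$ for all $\varepsilon\in(0,1]$ and all $P\in\mathcal P(\Gamma,n^2+1)$. Then*
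$$18\theta\ge\gamma(\kappa-3)-4.$$
*The bound holds even if $P$ is a mixture of a point mass and a product distribution, and the scheduler is told this mixture.*

*Proof.* Choose a task $z$ that reaches $\kappa$ tasks. Use $G(m,n_0)$ with $m=\kappa-2$ and $n_0=n-\kappa$. The tasks reachable from $z$ play the roles of $1,\dots,m,R,U$, and the others form the tail. Given a formula, build $P_0$ through Lemma 4 and set
$$\rho=(nH)^{-2},\qquad P=(1-\rho)\,\delta_{(1,\dots,1)}+\rho P_0 .$$
Then $\mathbb E_PX^2\le n^2+1$.

We check that $P$ factorizes along $\Gamma$. Every reachable task other than $z$ has a reachable parent, and we fix one such parent. Give $z$ runtime one with probability $1-\rho$, and otherwise draw its runtime from its $P_0$-marginal. Give each other reachable task runtime one if its chosen parent has runtime one, and otherwise use its $P_0$-marginal. Tail tasks always have runtime one. Under $P_0$, all reachable tasks have runtimes greater than one, so this procedure generates $P$.

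Each of the $m+1$ workflows contains a two-processor task. On the all-ones vector, every policy therefore costs at least
$$c_1=1+2+\dots+(m+1)+n_0.$$
Suppose the formula is satisfiable. The policy of Proposition 5(a) executes the timer and one main task in its first tick, which reveals the mixture component. If they complete, run the remaining two-processor tasks consecutively, with the tail on the third processor after $U$. This costs exactly $c_1$. If they do not complete, continue that policy. Thus
$$C_{\min}\le(1-\rho)c_1+\rho(C_0+6Z^2).$$

Run the assumed scheduler with $\varepsilon=\rho=\Theta(Z^{-18})$. Its cost on the all-ones vector is at least $c_1$, so $\Delta C\le\rho$ forces $\mathbb E_{P_0}C\le C_0+6Z^2+1$. By (5), computing and checking its transcript decides satisfiability with bounded error. This takes time $Z^{4+18\theta}\mathrm{poly}(\nu)$, where $Z\le2^{\nu/(\kappa-3)}\mathrm{poly}(\nu)$. The conclusion follows as in Theorem 6. □

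**Corollary 8 (Rates of fast learners).** *On the workflow graph of Theorem 7, suppose a learner with $h$ histories runs in time $O(h^\beta)$, where $\beta\ge1$. Suppose it has $\Delta C=O(h^{-\alpha})$ uniformly over $\mathcal P(\Gamma,n^2+1)$, where $\alpha>0$. Then*
$$\alpha\,\big(\gamma(\kappa-3)-4\big)\le18\beta.$$

*Proof.* Take $h=\Theta(\varepsilon^{-1/\alpha})$ and apply Theorem 7 with $\theta=\beta/\alpha$. □

Under randomized ETH, for large $\kappa$, the best exponent that a linear-time learner can guarantee on all workflow graphs is thus $\Theta(1/\kappa)$. Under randomized SETH and for $\kappa\ge8$, it lies between $1/(\kappa+2)$ and $18/(\kappa-7)$.

A directed path has $r=1$ and $\kappa=n$. Theorem 18 of Anonymous (2027) gives it excess cost $O(h^{-1/5})$. Corollary 8 shows that, under randomized ETH, any guarantee with an exponent independent of $n$ needs time $h^{\Omega(n)}$ on such paths.

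## 5 Conclusion

Whether dependence-aware scheduling can be made fast depends on the reach of the statistical graph. For fixed model parameters and a bounded second moment, linear time gives excess cost $\tilde O(h^{-1/(\kappa+2)})$, and $O(\sqrt{\log h/h})$ under independence. Under randomized ETH, the exponent $1/\kappa$ has the right order in the worst case, even when the scheduler knows the distribution. Under the same hypothesis, independent runtimes require time $M^{\Omega(n)}$ when the second moment grows.

The upper bounds hide factors that may be exponential in $n$. The lower bounds use preemption and two-processor tasks, and we have not optimized the constant 18. The exact constants in the exponents remain open, as do the corresponding bounds when all tasks are nonpreemptible.

## A Theory details and proofs

### A.1 Planning

*Proof of Lemma 1.* Store $\mathcal X_B$ in nested arrays, which use $O(|\mathcal X_B|)$ space and allow constant-time access. Multiplying $Q$ by $h$, or by $h^n$ for the independent variant, gives integer weights. They can be tabulated in time $O(h+|\mathcal X_B|)$.

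A state $s$ has a physical part and a vector $\boldsymbol y$. The physical part records task statuses and operation countdowns, and it has $O(1)$ possible values. We set $y_i=x_i$ for a completed task and $y_i=a_i+1$ otherwise. A runtime vector is consistent with $s$ if $x_i=y_i$ for completed tasks and $x_i\ge y_i$ for the others.

Let $u(s)$ be the total weight of the consistent vectors. Since $\mathcal X_B$ is closed downward, $u(s)>0$ implies $\boldsymbol y\in\mathcal X_B$. For each set of completed tasks, suffix sums along the remaining coordinates compute all these weights in time $O(|\mathcal X_B|)$.

Define a *fallback* that lets operations finish, executes every resident task, and starts or resumes one ready task whenever all processors are free. From any state, it has $O(1)$ consecutive ticks without execution. In particular, all optimal remaining costs are finite.

Let $w(s)$ count unfinished workflows. Multiplying the Bellman equation by $u(s)$ gives
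$$V(s)=\min_{\text{legal actions}}\Big\{w(s)u(s)+\sum_{s'}V(s')\Big\}.$$
The sum is over the possible successors under the action. We put $V(s)=0$ if $u(s)=0$ or all tasks are complete. The values are integers with $O(\log(2hB))$ bits.

An execution tick increases $\sum_iy_i$ or the number of completed tasks. Any other tick changes only the physical part, and does so deterministically. Process the pairs (completed set, $\boldsymbol y$) in decreasing order of $\sum_iy_i$ plus the number of completed tasks. Each pair then leaves a shortest-path problem of size $O(1)$ with positive lengths. The total time is $O(|\mathcal X_B|)$.

Follow minimizing actions until a state of weight zero is reached, and use the fallback from then on. This minimizes $Q(C_\pi)$. Before the switch, $V$ strictly decreases along ticks without execution, so no physical part repeats in such a stretch. The switch occurs initially or immediately after an execution tick. The policy is therefore $g$-busy for a constant $g$. □

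### A.2 Checkpoint instances

*Proof of Lemma 4.* Put $k=m-1$, $N=2^{\lceil\nu/k\rceil}$, and $c=2k+3$. Split the variables into $k$ groups, padded to equal size. Number each group's assignments $0,\dots,N-1$ and the clauses $0,\dots,d-1$.

For $1\le i\le k$, let $S_i$ contain the following numbers:

- $ct$ for $0\le t\le dN$;
- $ct+2$ for $0\le t<dN$;
- $c(eN+o)+1$ whenever assignment $o$ of group $i$ satisfies clause $e$.

Let $S_{k+1}=\{ct:0\le t\le k(N-1)\}$.

Put $z_t=ck(N-1)+ckt$. The first checkpoint is $z_0$. It is followed by rounds $t=0,\dots,(d-1)N$. Round $t$ has the checkpoints
$$z_t+1\ \ (\text{only if }N\text{ divides }t),\qquad z_t+2k+l(c-2)\quad(l=0,\dots,k).$$
The last of these equals $z_{t+1}$. The instance has size $Z=2ckdN$.

Suppose assignments $o_1,\dots,o_k$ satisfy the formula. At checkpoint $z_0$, put coordinate $i\le k$ at $co_i$, and let coordinate $k+1$ supply the remainder. Coordinate $i$ will start round $t$ at $c(o_i+t)$. If $t=eN$, first add one to a coordinate whose assignment satisfies clause $e$. In every round, next bring each of the first $k$ coordinates to $c(o_i+t)+2$. Then advance them one at a time to $c(o_i+t+1)$. This is a solution.

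Conversely, take any solution. The residues of its coordinates modulo $c$ sum to at most $2k<c$. At checkpoint $z_0$, all coordinates are therefore multiples of $c$. Write coordinate $i\le k$ as $co_i$.

Suppose all coordinates are multiples of $c$ at $z_t$. Up to checkpoint $z_t+2k$, the total increase is less than $c$. Hence coordinate $k+1$ stays fixed, and each other coordinate increases by at most two. To reach the checkpoint, each must increase by exactly two.

Each of the next $k$ steps has total increase $c-2=2k+1$. In such a step, coordinates of residue zero together contribute at most $2k$. Some coordinate of residue two must therefore move. Its smallest possible move is $c-2$, so it moves by exactly that amount and nothing else moves. After $k$ steps, each of the first $k$ coordinates has advanced by exactly $c$.

By induction, coordinate $i$ equals $c(o_i+t)$ at $z_t$. At the final checkpoint, $o_i+(d-1)N+1\le dN$, so $o_i\le N-1$. In round $eN$, checkpoint $z_{eN}+1$ requires $c(eN+o_i)+1\in S_i$ for some $i$. Thus $o_1,\dots,o_k$ satisfy every clause. □

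### A.3 Cost of the construction

*Proof of Proposition 5.* Let $\delta_i=L_i/(2T)$ be the probability that main task $i$ is short, and let $\delta=\sum_i\delta_i$. Since $\sum_iL_i\le L$, the parameter choices give
$$\delta\le\frac1{4L},\qquad T\delta^2\le\frac18,\qquad\frac{\Lambda H}{2T}=L,\qquad H\ge mT+2L.\tag{6}$$
We may restrict attention to policies of finite expected cost. They finish on every vector in the finite support of $P_0$.

**Cost decomposition.** Let $\sigma$ be the number of ticks before $U$ starts. Let $\Phi$ be the number of main tasks that have completed by then. For main tasks $i<l$, let $Y_{il}$ be the sum of their ages when the first of them completes. This is the total delay that their executions impose on each other.

The timer's workflow finishes no earlier than $\sigma+T+n_0$. Task $U$ delays each of the $m-\Phi$ unfinished main tasks by $T$. Therefore
$$C=\sum_{i\le m}x_i+\sum_{i<l}Y_{il}+(m+1)T+n_0+(\sigma-T\Phi)+W,\qquad W\ge0.\tag{7}$$
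For each main task, $W$ counts the ticks before its completion in which no two-processor task executes. It also includes any delay in running the tail.

With $p_{il}=(1-\delta_i)(1-\delta_l)$, define
$$C_0=\sum_{i\le m}\mathbb Ex_i+\sum_{i<l}p_{il}(H+L_i+L_l)+(m+1)T+n_0+\tfrac12\mathbb Ex_R.$$

**Part (a).** Fix a solution $\boldsymbol v^1,\dots,\boldsymbol v^J$. A *piece* of task $i$ is an interval between consecutive elements of $\Lambda S_i$. There are at most $Z$ pieces, of total length at most $L$. Order them so that each task's pieces appear in increasing order and, for every $j$, the pieces below $\Lambda\boldsymbol v^j$ form a prefix. This is possible because the solution is nondecreasing.

Give each piece a slot consisting of a resume tick, the execution of the piece, and a save tick. Omit the resume tick from the first slot. Whenever an operation or execution is unnecessary, wait for the same duration.

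Start the timer in the first tick and follow this timetable. After the prefix for $\boldsymbol v^j$, at least $\Lambda b_j$ ticks have passed, so the policy knows whether $x_R=\Lambda b_j$. If so, it inserts $U$ immediately, and it runs the tail on the third processor once $U$ finishes. When the timetable ends, it finishes the long tasks one at a time.

We have $\sigma\le x_R+2Z$. Given $x_R=\Lambda b_j$, equation (4) shows that $\mathbb E[T\Phi\mid x_R]=\sum_i\Lambda v_i^j/2=x_R/2$. Hence
$$\mathbb E[\sigma-T\Phi]\le\tfrac12\mathbb Ex_R+2Z.$$

If tasks $i$ and $l$ are both long, then $Y_{il}=H+L_i+L_l$. Otherwise $Y_{il}\le L$. The pair terms thus exceed their share of $C_0$ by at most $L\sum_{i<l}(\delta_i+\delta_l)\le mL\delta\le Z/4$.

If all main tasks are long, at most $2Z+m\le3Z$ ticks before the last main completion lack a two-processor execution. Otherwise there are at most $L$ more. Thus $\mathbb EW\le m(3Z+\delta L)\le3Z^2+Z/4$.

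By (7), the expected cost is at most $C_0+3Z^2+5Z/2\le C_0+6Z^2$.

**Part (b): the pair terms.** Fix a deterministic policy and a pair $i,l$. Condition on all other runtimes. Consider the run in which both tasks are long, and say that $i$ completes first.

If $l$ then has age at least $L_l$, this run has $Y_{il}\ge H+L_i+L_l$. Otherwise, changing $x_l$ to $L_l$ leaves the run unchanged until $i$ completes. In that case $Y_{il}\ge H$ on both runs. The second run has conditional probability at least $(1-\delta_i)\Lambda/(2T)$. By (6), the conditional expectation of $Y_{il}$ is then at least $p_{il}(H+L)$. Both cases give
$$\mathbb EY_{il}\ge p_{il}(H+L_i+L_l).\tag{8}$$

**Part (b): the urgent task.** Let $\Phi'$ count the short tasks that complete before $U$ starts. If a long task completes before $U$ starts, then $\sigma\ge H$, so (6) gives $\sigma-T\Phi\ge2L$. Otherwise $\Phi=\Phi'$. Thus, on every run,
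$$\sigma-T\Phi\ge\min\{\sigma,2L\}-T\Phi'.\tag{9}$$

Condition on $x_R=t=\Lambda b_j$. Call the run with all main tasks long the *reference run*. Let $\sigma_0$ be its value of $\sigma$, and let $a_i$ be its ages at that time. Put
$$\bar\sigma=\min\{\sigma_0,2L\},\qquad A=\sum_i\lfloor a_i\rfloor_i.$$
Precedence gives $t\le\sigma_0$. Main tasks never execute together, so $A\le\sum_ia_i\le\sigma_0$. Both $t$ and $A$ are at most $L$. Hence
$$\zeta_j=(\bar\sigma-t)+(\bar\sigma-A)$$
is a sum of two nonnegative terms.

The reference run has conditional probability at least $1-\delta$. Therefore $\mathbb E[\min\{\sigma,2L\}\mid x_R]\ge\bar\sigma-2L\delta\ge\bar\sigma-1/2$.

Suppose $i$ is the only short task and $x_i>a_i$. Then the run agrees with the reference run until $U$ starts, and $i$ is not counted by $\Phi'$. So $i$ is counted only if it is short with $x_i\le a_i$, or if both $i$ and another task are short. Equations (4) and (6) give
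$$T\,\mathbb E[\Phi'\mid x_R]\le T\sum_i\Big(\frac{\lfloor a_i\rfloor_i}{2T}+\delta_i\delta\Big)\le\frac A2+\frac18.$$
Substituting into (9) yields
$$\mathbb E[\sigma-T\Phi\mid x_R]\ge\bar\sigma-\frac A2-1=\frac t2+\frac{\zeta_j}2-1.$$
Together with (7) and (8), this proves
$$\mathbb E_{P_0}C\ge C_0-1+\frac1{2J}\sum_j\zeta_j.\tag{10}$$
In particular, $\mathbb E_{P_0}C\ge C_0-1$.

**Part (b): reading the transcript.** Suppose $\zeta_j<\Lambda/2$. Then $\bar\sigma<t+\Lambda/2<2L$, so $\bar\sigma=\sigma_0$. Also $|A-t|\le\zeta_j<\Lambda$. Since $A$ and $t$ are multiples of $\Lambda$, they are equal.

Let $a_i'$ be the age of task $i$ after tick $t$ of the reference run. We have
$$0\le a_i-a_i'\le\sigma_0-t,\qquad0\le a_i-\lfloor a_i\rfloor_i\le\sigma_0-A.$$
Hence $|a_i'-\lfloor a_i\rfloor_i|<\Lambda/2$.

The timer cannot complete before the end of tick $t$. The first $t$ actions of the reference run therefore agree with those of the run defining the transcript. It follows that $\Lambda v_i^j=\lfloor a_i\rfloor_i$. Thus $\boldsymbol v^j\in\prod_iS_i$ and $\sum_iv_i^j=A/\Lambda=b_j$.

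Every transcript is nondecreasing, because ages are. If it is not a solution, some $j$ must therefore have $\zeta_j\ge\Lambda/2$. Since $J\le Z$, the last term of (10) is then at least $\Lambda/(4Z)=25Z^2$. □
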